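# On the exact convergence rates of the empirical estimator in inverse first-exit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical estimator of Gür and Pötzelberger recovers a boundary $b$ from $n$ independent first-exit times of a Brownian motion. Their main theorem asserts that its uniform error on $[0,T]$ is almost surely $o((\log n/n)^{1/2})$. We show that this is false for every boundary satisfying its hypotheses, so the theorem cannot be proved as stated. We then prove a corrected theorem. Let $b$ be locally Lipschitz on $[0,\infty)$ with $b(0)>0$, and keep the diagonal term in every equation defining the estimator, since the equations need not be solvable without it. Then the estimator exists, is unique and is uniformly strongly consistent. Its exact almost sure rate, in the limsup sense, is $\log\log n/\log n$ on $[0,T]$ and $\log n/\sqrt n$ on $[a,T]$ for $0<a<T$.

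**Keywords** Comparison principle · Counterexample · Empirical estimator · Inverse first passage times · Strong consistency

## 1 Introduction

Default times in credit risk and firing times of neurons are commonly modelled as the moments at which a diffusion reaches a threshold. Often the times are observed and the threshold is not, so it has to be estimated.

Let $W$ be a standard Brownian motion and $b:[0,\infty)\to\mathbb R$ a continuous function with $b_0=b(0)>0$. We write $F$ for the possibly defective distribution of

$$\tau=\inf\{t>0\mid W(t)\ge b(t)\}.\tag{1}$$

With $\bar\Phi$ the standard normal survival function, $b$ and $F$ are linked by the Volterra equation

$$\bar\Phi\Big(\frac{b(t)}{\sqrt t}\Big)=\int_0^t\bar\Phi\Big(\frac{b(t)-b(u)}{\sqrt{t-u}}\Big)\,dF(u).\tag{2}$$

See Peskir (2002) for this equation and Zucca and Sacerdote (2009) for its Euler discretization. Existence and uniqueness of $b$ for given $F$ are treated by Anulova (1980), Cheng et al. (2006), Chen et al. (2011) and Ekström and Janson (2016).

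Gür and Pötzelberger (2020) obtain an estimator $\hat b_n$ by inserting the empirical distribution of a sample into (2). Their Theorem 1 states that for continuously differentiable $b$ with $b_0>0$, for $T>0$ and for $\eta>1/2$, almost surely

$$\limsup_{n\to\infty}\ \sup_{t\le T}\frac{|\hat b_n(t)-b(t)|}{\epsilon_n}=0,\qquad \epsilon_n=\Big(\frac{\log n+\eta\log\log n}{n}\Big)^{1/2}.\tag{3}$$

**We do not give a simpler proof of (3), because (3) is false.** For $b\equiv1$ this takes a few lines. At the smallest observation $t_1$, their estimator equals $z_n\sqrt{t_1}$, where $\bar\Phi(z_n)=1/(2n)$. We have $F(t)=2\bar\Phi(1/\sqrt t)$ and $2n\bar\Phi(z_n+1/z_n)\to1/e$. So the event $t_1\le(z_n+1/z_n)^{-2}$ has probability tending to $1-e^{-1/e}$. On this event the error at $t_1$ is at least $1/(1+z_n^2)\sim1/(2\log n)$, which is far larger than $\epsilon_n$.

We disprove (3) for every admissible boundary and replace it by the exact rates. These show that the rate in (3) is false even if a neighbourhood of $0$ is removed.

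Several tools come from earlier work. The comparison argument uses the obstacle problem of Cheng et al. (2006), through the backward Brownian motion of Ekström and Janson (2016). Penalization (Bensoussan and Lions 1982) and nondegeneracy at a free boundary (Caffarelli 1977) are classical ideas for such problems. Lemma 1 uses the variation diminishing property of the Gaussian kernel (Karlin 1968), and Lemma 2 follows the method of Downes and Borovkov (2008). We prove the versions that we need.

Section 2 defines the estimator, states the results and collects basic estimates. Section 3 disproves (3). The upper bounds of the corrected theorem are proved in Sect. 4 and the remaining lower bound in Sect. 5.

## 2 Empirical estimator

From now on $b$ is Lipschitz on compact subsets of $[0,\infty)$ and $b_0>0$. This covers all boundaries admitted in (3). Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$. Let $\hat F_n$ be the empirical distribution of the first $n$, and put $G_n=\hat F_n-F$. The finite order statistics $t_1<t_2<\cdots$ are called *knots*. They are almost surely distinct by Lemma 2 below. Define $\hat b_n$ at the knots by

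$$\bar\Phi\Big(\frac{\hat b_n(t_k)}{\sqrt{t_k}}\Big)=\frac1n\sum_{i<k}\bar\Phi\Big(\frac{\hat b_n(t_k)-\hat b_n(t_i)}{\sqrt{t_k-t_i}}\Big)+\frac1{2n}.\tag{4}$$

Extend it linearly between knots, and as a constant before the first and after the last one.

Equation (4) is (2) for $\hat F_n$, with the value $\bar\Phi(0)=1/2$ on the diagonal as in Zucca and Sacerdote (2009). Gür and Pötzelberger (2020) have the same first equation,

$$\bar\Phi\big(\hat b_n(t_1)/\sqrt{t_1}\big)=1/(2n),\tag{5}$$

but print the equations for $k\ge2$ without the term $1/(2n)$. In Sect. 3 we show that this term cannot be omitted. The disproof uses only (5), so it applies to both versions.

**Theorem 1** *Let $b$ be locally Lipschitz on $[0,\infty)$ with $b_0>0$, and let $\hat b_n$ be any estimator satisfying (5). Almost surely $t_1\to0$ and*

$$\limsup_{n\to\infty}\frac{\log n}{\log\log n}\big(b(t_1)-\hat b_n(t_1)\big)\ge\frac{b_0}2.\tag{6}$$

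*In particular, the limsup in (3) is almost surely infinite for all $T$ and $\eta$.*

**Theorem 2** *Let $b$ be locally Lipschitz on $[0,\infty)$ with $b_0>0$. Almost surely the system (4) has a unique solution. For $0<a<T$ there are constants $0<c<C<\infty$ such that almost surely*

$$c\le\limsup_{n\to\infty}\frac{\log n}{\log\log n}\sup_{0\le t\le T}|\hat b_n(t)-b(t)|\le C,\tag{7}$$

$$c\le\limsup_{n\to\infty}\frac{\sqrt n}{\log n}\sup_{a\le t\le T}|\hat b_n(t)-b(t)|\le C.\tag{8}$$

Fix $T$, and let $L\ge1$ be a Lipschitz constant of $b$ on $[0,T+1]$. Positive constants $c,C$ may change from line to line. They depend only on $b$, $T$ and, where it occurs, $a$. We write $x\asymp y$ for $cy\le x\le Cy$, and $p_s$ for the $N(0,s)$ density. "Eventually" means almost surely for all large $n$.

The proof of Theorem 2 compares two functions. By the strong Markov property,

$$U(t,x):=P(\tau>t,\ W(t)>x)=\bar\Phi\Big(\frac x{\sqrt t}\Big)-\int_0^t\bar\Phi\Big(\frac{x-b(u)}{\sqrt{t-u}}\Big)dF(u).\tag{9}$$

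Thus $U\ge0$, and $U(t,x)=0$ for $x\ge b(t)$. The empirical counterpart is

$$U_n(t,x)=\bar\Phi\Big(\frac x{\sqrt t}\Big)-\frac1n\sum_{t_i\le t}\bar\Phi\Big(\frac{x-\hat b_n(t_i)}{\sqrt{t-t_i}}\Big).\tag{10}$$

In (9) and (10), $\bar\Phi(z/\sqrt0)$ means $I_{\{z<0\}}$. Between knots $U_n$ evolves by Gaussian convolution, and at $t_k$ it drops by $1/n$ on $\{x<\hat b_n(t_k)\}$. Equation (4) reads $U_n(t_k-,\hat b_n(t_k))=1/(2n)$.

**Lemma 1** *For distinct positive knots, (4) has a unique solution. The difference $U_n(t_k-,x)-1/(2n)$ is positive for $x<\hat b_n(t_k)$ and negative for $x>\hat b_n(t_k)$. Moreover, $U_n\ge-1/(2n)$ everywhere.*

*Proof* Let $\varphi$ be bounded, positive to the left of some $y$ and nonpositive to its right, with nonzero limits at $\pm\infty$. Then $p_s*\varphi$ has the same limits, and

$$\frac{(p_s*\varphi)(x)}{p_s(x-y)}=\int\varphi(z)\,e^{(z-y)(2x-y-z)/(2s)}\,dz$$

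is strictly decreasing in $x$. So $p_s*\varphi$ has a single zero, where it passes from positive to negative.

We claim that $U_n(t_k-,\cdot)-\lambda$ has this last property whenever $1/(2n)\le\lambda<1-(k-1)/n$. This is clear for $k=1$. If it holds for $k$, it determines $\hat b_n(t_k)$. For $1/(2n)\le\lambda<1-k/n$, the set

$$\{U_n(t_k,\cdot)>\lambda\}=\{U_n(t_k-,\cdot)>\lambda+1/n\}$$

is then a left half-line. Taking $\varphi=U_n(t_k,\cdot)-\lambda$ gives the claim for $k+1$. Finally, $U_n\ge-1/(2n)$ because $1/n$ is subtracted only from values above $1/(2n)$. $\square$

Recall that a Brownian bridge of duration $h$, with endpoints at distances $\alpha,\beta$ on the same side of a straight line, avoids the line with probability

$$1-e^{-2\alpha\beta/h}.\tag{11}$$

Put $g(t)=t^{-3/2}e^{-b_0^2/(2t)}$. This function is bounded, and for $0<u\le t\le T$,

$$g(u)\le Cg(t),\qquad\text{and}\qquad g(u)\ge cg(t)\ \text{ if }t-u\le t^2/(2T).\tag{12}$$

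**Lemma 2** *$F$ has a density $f$ on $(0,T]$. For $0<t\le T$ and $r\ge0$,*

$$f(t)\asymp g(t),\qquad F(t)\asymp t^2g(t),\qquad U(t,b(t)-r)\ge c\,g(t)(r\wedge t)^2.\tag{13}$$

*Proof* Let $\pi(r)=P(\tau>t\mid W(t)=b(t)-r)$. Since $b(s)\le b(t)+L(t-s)$ for $s\le t$, (11) gives $\pi(r)\le Cr/t$.

For a lower bound use $b(s)\ge b_0-Ls$ on $[0,t/2]$ and $b(s)\ge b(t)-L(t-s)$ on $[t/2,t]$. With conditional probability at least $\bar\Phi(2L\sqrt T)$ we have $W(t/2)\le b(t)/2-Lt$. Such a point lies at least $b_0/2$ below both lines. Hence

$$\pi(r)\ge c\,(1-e^{-2b_0^2/t})(1-e^{-2b_0r/t})\ge c\,(1\wedge r/t).$$

Since $p_t(b(t))\asymp tg(t)$, the density $q(r)=p_t(b(t)-r)\pi(r)$ of $b(t)-W(t)$ on $\{\tau>t\}$ satisfies

$$c\,g(t)\,r\,I_{\{r\le t\}}\le q(r)\le C\,g(t)\,r\,e^{Cr/t}.$$

Integration gives the bound on $U$.

Let $h\le t^2\wedge1$. From distance $r$ at time $t$, the probability of reaching $b$ by time $t+h$ lies between $\bar\Phi((r+Lh)/\sqrt h)$ and $2\bar\Phi((r-Lh)/\sqrt h)$. Integrating against $q$ and substituting $r=z\sqrt h$ yields $F(t+h)-F(t)\asymp hg(t)$. As $F(0+)=0$, there is a density $f\asymp g$. Finally, $(t^2g)'=(t+b_0^2)g/2\asymp g$. $\square$

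We use Bernstein's inequality in the following form: for $\varphi:(0,T]\to[0,1]$, $v=\int\varphi^2dF$ and $y>0$,

$$P\Big(\Big|\int\varphi\,dG_n\Big|>\sqrt{2vy/n}+y/n\Big)\le2e^{-y}.\tag{14}$$

Apply it with $y=4\log n$ to the intervals with endpoints in a grid of mesh $1/n$. Since $f$ is bounded, the Borel–Cantelli lemma shows that eventually, for all intervals $A\subset[0,T]$,

$$\tfrac12F(A)-C\frac{\log n}n\le\hat F_n(A)\le2F(A)+C\frac{\log n}n.\tag{15}$$

## 3 The first observations

*Proof of Theorem 1* For $0<y<F(T)$, the events $\{F(\tau_j)\le y\}$ have probability $y$. Apply the two Borel–Cantelli lemmas with $y=1/(j\log^2j)$ and $y=1/(j\log j)$. Almost surely,

$$F(t_1)\ge\frac1{n\log^2n}\ \text{ for large }n,\qquad F(t_1)\le\frac1{n\log n}\ \text{ infinitely often}.\tag{16}$$

Call $t\le T$ *early* if $\log^{-2}n\le nF(t)\le\log^5n$. By (15) and (16), $t_1$ is eventually early. Lemma 2 gives

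$$\frac{b_0^2}{2t}=-\log F(t)+\tfrac12\log t+O(1).$$

So, uniformly over early times, $t\sim b_0^2/(2\log n)$ and

$$\frac{b_0^2}{2t}=-\log F(t)-\tfrac12\log\log n+O(1)=\log n+O(\log\log n).\tag{17}$$

On the other hand, (5) and Mills' ratio give

$$\frac{\hat b_n(t_1)^2}{2t_1}=\log n-\tfrac12\log\log n+O(1).$$

In particular $\hat b_n(t_1)\to b_0$. Since $b(t)^2/t=b_0^2/t+O(1)$, subtraction yields

$$\frac{b(t_1)^2-\hat b_n(t_1)^2}{2t_1}=-\log\big(nF(t_1)\big)+O(1).$$

By (16), the right side is at least $\log\log n-O(1)$ infinitely often. This proves (6), because $2t_1/(b(t_1)+\hat b_n(t_1))\sim b_0/(2\log n)$. $\square$

**Remark 1** The published proof of (3) transfers a bound from the deterministic Euler scheme to random knots: the error at a knot should be at most a constant times the local consistency error. At $t_1$ the consistency error is at most $F(t_1)+1/n=O(\log n/n)$. By (6), the transferred bound is false.

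**Remark 2** Without the diagonal term, the second equation of (4) is almost surely unsolvable for infinitely many $n$. To see this, put $\beta=\hat b_n(t_1)=z_n\sqrt{t_1}$ and $d=t_2-t_1$. The equation reads

$$\int_x^\infty p_{t_2}(y)\,dy=\frac1n\int_x^\infty p_d(y-\beta)\,dy.$$

Cauchy–Schwarz gives $y^2/t_2\le z_n^2+(y-\beta)^2/d$, and Mills' inequality gives $e^{-z_n^2/2}>z_n/n$. Therefore

$$p_{t_2}(y)>\beta\,(1/t_1-1/t_2)^{1/2}\,\frac1n\,p_d(y-\beta)\qquad\text{for all }y.$$

It suffices to show that $1/t_1-1/t_2\to\infty$ along a subsequence.

The probability that $nF(t_2)\le\log^{-2/3}n$ for some $n\in[2^j,2^{j+1}]$ is $O(j^{-4/3})$, by a union bound over pairs of observations. So eventually $nF(t_2)>\log^{-2/3}n$. By (16), $F(t_2)/F(t_1)\to\infty$ along a subsequence. Both knots are eventually early, and (17) gives the assertion.

## 4 Upper bounds

Given $(t,x)$, let $X(u)=x+B(t-u)$ for $0\le u\le t$, where $B$ is a standard Brownian motion independent of the sample. In this section $\mathbb E$ and $\mathbb P$ refer to $B$ alone. Equations (9) and (10) become

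$$\begin{aligned}U(t,x)&=\mathbb P(X(0)<0)-\mathbb E\int_{(0,t]}I_{\{X(u)<b(u)\}}\,dF(u),\\ U_n(t,x)&=\mathbb P(X(0)<0)-\mathbb E\int_{(0,t]}I_{\{X(u)<\hat b_n(u)\}}\,d\hat F_n(u).\end{aligned}\tag{18}$$

More generally, let $D(t,x)=\mathbb E\big[D(0,X(0))+\int_{(0,t]}\alpha(u,X(u))\,d\mu(u)\big]$, with $D(0,\cdot)$ and $\alpha$ bounded and $\mu$ finite. If $t-\rho$ is a stopping time of $B$ with values in $[0,t]$, the strong Markov property gives

$$D(t,x)=\mathbb E\Big[D(\rho,X(\rho))+\int_{(\rho,t]}\alpha(u,X(u))\,d\mu(u)\Big].\tag{19}$$

Let $m=K\log^2n/n$, with $K\ge1$ chosen below. For $u\le t$ define

$$H(t,x,u)=\mathbb E\exp\Big(-\frac1m\int_u^tI_{\{X(s)\ge b(s)\}}\,dF(s)\Big),\qquad N(t,x)=\int_{(0,t]}H(t,x,u)\,dG_n(u).$$

We shall see that $U-N$ approximates $U_n$ within $2m$. Since $H$ is deterministic, $N$ is a centred average of independent variables and is easy to bound.

**Lemma 3** *If $K$ is large enough, then eventually $|N|\le U/2+m$ on $[0,T]\times\mathbb R$.*

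*Proof* The constants in this proof do not depend on $K$. Put $r=(b(t)-x)^+$ and $h=t-u>0$. We first show that

$$H(t,x,u)\le C\,\frac{r+\sqrt{m/g(u)}}{\sqrt h}.\tag{20}$$

By (12) and (13), $f/m\ge\kappa:=cg(u)/m$ on $[u,t]$. We may assume $\kappa\ge1$, as otherwise (20) follows from $H\le1$. Let $Y(s)=r+Ls-B(s)$ and $A(s)=\int_0^sI_{\{Y(z)\le0\}}dz$. If $Y(s)\le0$, then $X(t-s)\ge b(t-s)$. Hence $H\le\mathbb Ee^{-\kappa A(h)}$.

Let $\gamma>0$ solve $\gamma^2/2+L\gamma=\kappa$, so that $\gamma\ge c\sqrt\kappa$. Set

$$\psi(y)=\frac{e^{\gamma y}}\gamma\quad(y\le0),\qquad\psi(y)=\frac1\gamma+\frac{1-e^{-2Ly}}{2L}\quad(y>0).$$

This function is bounded, increasing and $C^1$, and $\psi''/2+L\psi'=\kappa\psi I_{\{y\le0\}}$ for $y\ne0$. So $e^{-\kappa A}\psi(Y)$ is a martingale. The bridge representation shows that $\mathbb E[e^{-\kappa A(h)}\mid Y(h)=y]$ is nondecreasing in $y$. Two nondecreasing functions of $Y(h)$ have nonnegative covariance, and so

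$$\mathbb Ee^{-\kappa A(h)}\cdot\mathbb E\psi(Y(h))\le\psi(r)\le r+1/\gamma.$$

Since $\mathbb E\psi(Y(h))\ge\bar\Phi(1)\psi(\sqrt h)\ge c\sqrt h$, (20) follows.

Next we claim that

$$v(t,x):=\int_0^tH(t,x,u)^2\,dF(u)\le C\,(U(t,x)+m)\log n.\tag{21}$$

If $r\ge t$, then $v\le F(t)\le CU$ by (13). If $r<t$, then (12), (13) and (20) give $H^2f(u)\le C(U+m)/(t-u)$. Integrate this over $t-u\ge1/n$. The remaining range contributes at most $C/n\le Cm$. This proves (21).

Now apply (14), with $y=15\log n$, at the $O(n^{13})$ points of a grid of mesh $n^{-6}$ in $[0,T]\times[-n,n]$. Eventually, at all these points,

$$|N|\le C\sqrt{v\log n/n}+C\log n/n.\tag{22}$$

To extend (22), let $|x|\le n$ and take a neighbouring grid point $(t',x')$ with $t'\le t$. On $[0,t']$ couple the paths by $X=X'+\xi$, where $\xi\sim N(x-x',t-t')$ is independent of $X'$. At time $s<t'$ they lie on different sides of $b(s)$ with probability at most $\mathbb E|\xi|/\sqrt{t'-s}$. Hence, for $u\le t'$,

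$$|H(t,x,u)-H(t',x',u)|\le Cm^{-1}(\mathbb E|\xi|+t-t')\le Cn^{-2}.$$

The interval $(t',t]$ contributes at most $C\log n/n$ to $N$, by (15). For $|x|>n$, replacing $x$ by $n\operatorname{sign}x$ changes $H$ by at most $Ce^{-cn^2}$, which bounds the probability that either path meets $b$. So (22) holds everywhere, with a larger $C$.

By (21) and (22), $|N|\le CK^{-1/2}(U+m)$. Take $K\ge4C^2$. $\square$

We fix such a $K$ from now on.

**Proposition 1** *Eventually $|U_n-U|\le U/2+3m$ on $[0,T]\times\mathbb R$.*

*Proof* Differentiating the exponential in $H$ with respect to the upper limit of integration, and using the Markov property, we get

$$1-H(t,x,u)=\frac1m\,\mathbb E\int_u^tI_{\{X(s)\ge b(s)\}}H(s,X(s),u)\,dF(s).$$

Integrate against $dG_n(u)$ and use (18). The function $D=U_n-(U-N)$ satisfies $D(0,\cdot)=0$ and

$$D(t,x)=\mathbb E\int_{(0,t]}I_{\{X(u)\ge\hat b_n(u)\}}\,d\hat F_n(u)-\mathbb E\int_0^tI_{\{X(u)\ge b(u)\}}\Big(1+\frac{N(u,X(u))}m\Big)dF(u).$$

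Both integrands are nonnegative, because $|N|\le m$ on $\{x\ge b(t)\}$.

Apply (19) with $\rho$ the largest knot $u\le t$ at which $X(u)\ge\hat b_n(u)$, or $\rho=0$ if there is none. The first integral vanishes on $(\rho,t]$. At such a knot $U_n\le1/(2n)$ by Lemma 1, while $U-N\ge-m$. Thus $D\le2m$.

Next let $\rho$ be the largest $u\le t$ with $X(u)\ge b(u)$, or $0$ if there is none. The second integral vanishes on $(\rho,t]$. At such a point $U-N\le m$, while $U_n\ge-1/(2n)$. Thus $D\ge-2m$. Lemma 3 completes the proof. $\square$

**Proposition 2** *Eventually, every knot $t\le T$ with $nF(t)\ge\log^5n$ satisfies*

$$|\hat b_n(t)-b(t)|\le\frac{C\log n}{\sqrt{nF(t)}}.\tag{23}$$

*Proof* We have $U_n(t,\hat b_n(t))=1/(2n)$, so Proposition 1 gives $U(t,\hat b_n(t))\le7m$. With $r=(b(t)-\hat b_n(t))^+$, (13) yields $(r\wedge t)^2\le Ct^2m/F(t)$. Since $m/F(t)\le K\log^{-3}n$, we get $r<t$ for large $n$. This proves one half of (23).

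For the other half put

$$Z=U_n-\frac1{2n},\qquad R=\frac{M\log n}{\sqrt{nF(t)}},\qquad h=\frac{t^2}{4T}.$$

Here $M\ge1$ is a constant to be chosen, and the other constants do not depend on it. By (17), $t\ge c/\log n$, while $R\le M\log^{-3/2}n$. So $R^2\le h$ and $LR\le1$ for large $n$. By Lemma 1 it suffices to show that $Z(t-,b(t)+3R)<0$.

*Step 1.* We show that, for $M$ large enough,

$$Z(s,y)\le n^{-cM^2/t^2}\qquad\text{if }t-h\le s\le t,\ y\ge b(s)+2R.\tag{24}$$

By (12), (13) and (15), for $0\le\sigma\le h$,

$$\hat F_n(s)-\hat F_n(s-\sigma)\ge c_1g(t)(\sigma-h_0)^+,\qquad h_0=\frac{C\log n}{ng(t)}.$$

By (13), $R^2/h_0\ge cM^2t^{-2}\log n$. In particular $h_0\le R^2/2$ for large $n$.

Start $X$ at $(s,y)$. Let $\sigma\ge0$ be the first time at which one of the following occurs:

- $s-\sigma$ is a knot and $X(s-\sigma)\ge\hat b_n(s-\sigma)$;
- $|B(\sigma)|=R$;
- $\sigma=R^2$.

In the first case $Z\le0$ at the stopping point. In all cases $X(s-\sigma)\ge b(s)+R\ge b(s-\sigma)$, so $Z\le3m$ there by Proposition 1. Put $\ell=\mathbb E(\sigma-h_0)^+=\mathbb E(B(\sigma)-B(\sigma\wedge h_0))^2$. Markov's inequality and the reflection principle give $\mathbb P(\sigma=R^2)\le2\ell/R^2$ and

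$$\mathbb P(|B(\sigma)|=R)\le\mathbb P\Big(\max_{[0,h_0]}|B|\ge\frac R2\Big)+\frac{4\ell}{R^2}\le2e^{-R^2/(8h_0)}+\frac{4\ell}{R^2}.$$

By (18) and (19),

$$Z(s,y)\le6m\,e^{-R^2/(8h_0)}+\big(18m/R^2-c_1g(t)\big)\ell.$$

Since $m/R^2=KF(t)/M^2\le Cg(t)/M^2$, the bracket is negative for large $M$. This proves (24).

*Step 2.* Start $X$ at $(t,x)$ with $x=b(t)+3R$. Let $\sigma$ be the first time $B$ meets the line $s\mapsto Ls-R$, truncated at $h$. Then $\sigma>0$, and (24) applies at the stopping point.

Let $E$ be the event that $B$ avoids the line on $[0,h]$ and $B(h)\ge3\sqrt{T\log n}$. For large $n$, on $E$ we have $X(t-h)\ge2\sqrt{T\log n}$. By (10), at this point $U_n\le n^{-2}$, and so $Z\le-1/(4n)$. Moreover, (11) and $R\ge n^{-1/2}$ give

$$\frac{\mathbb P(E)}{4n}\ge\frac1{4n}\,\bar\Phi\Big(\frac{6T\sqrt{\log n}}t\Big)\big(1-e^{-2R/h}\big)\ge n^{-C/t^2}.$$

Apply (19), leaving out the atom at $t$ and discarding the nonpositive integral. We obtain

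$$Z(t-,x)\le\mathbb EZ(t-\sigma,X(t-\sigma))\le n^{-cM^2/t^2}-n^{-C/t^2}.$$

This is negative if $cM^2>C$. $\square$

*Proof of the upper bounds in Theorem 2* Existence and uniqueness are in Lemma 1. Apply the preceding results with $T+1$ in place of $T$. By (23), the error is $O(\log n/\sqrt n)$ at the knots in $[a/2,T+1]$. It is $O(\log^{-3/2}n)$ at all knots $t\le T+1$ with $nF(t)\ge\log^5n$.

The other knots in $[0,T+1]$ are early by (16). For them, (4) and (15) give

$$\frac1{2n}\le\bar\Phi\Big(\frac{\hat b_n(t)}{\sqrt t}\Big)\le\hat F_n(t)\le\frac{3\log^5n}n.$$

Thus $\hat b_n(t)>0$ and $\hat b_n(t)^2/(2t)=\log n+O(\log\log n)$. Comparison with (17) yields $\hat b_n(t)=b_0+O(\log\log n/\log n)$, while $b(t)=b_0+O(1/\log n)$.

Interpolation adds at most a constant times the length of an interval without knots. By (15), such intervals in $[a/2,T+1]$ have length $O(\log n/n)$. Where $nF\ge\log^5n$, we have $f\ge c\log^5n/n$ by (13), so there they have length $O(\log^{-4}n)$. The rest of $[0,T+1]$ has length $O(1/\log n)$ by (17). Both upper bounds follow. $\square$

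## 5 Lower bounds

Theorem 1 contains the lower bound in (7). The lower bound in (8) follows from Proposition 3 below, since events with probability tending to one almost surely occur infinitely often. We use two standard results.

- (Komlós et al. 1975) For each $n$, the sample can be coupled with a Brownian bridge $\beta$ so that $\sup_t|\sqrt nG_n(t)-\beta(F(t))|\le C\log n/\sqrt n$ with probability tending to one.
- (Sudakov's inequality and the Gaussian Poincaré inequality; see Boucheron et al. 2013) If $d$ centred, jointly Gaussian variables satisfy $E(\Gamma_i-\Gamma_j)^2\ge\delta^2$ for $i\ne j$, then $E\max_j\Gamma_j\ge c\delta\sqrt{\log d}$. Also, $\operatorname{Var}(\max_j\Gamma_j)\le\max_j\operatorname{Var}\Gamma_j$.

**Proposition 3** *Let $0<a<T$ and $\Delta_n=\sup_{a\le t\le T}|\hat b_n(t)-b(t)|$. For some $c>0$, $P(\Delta_n\ge c\log n/\sqrt n)\to1$.*

*Proof* Let $r=n^{-1/4}$ and $\theta_j=T-jr$ for integers $0\le j\le r^{-1/2}$. Almost surely no $\theta_j$ is a knot. For $u<t$ put

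$$J(t,u,y)=\frac1r\int_r^{2r}p_{t-u}(b(t)+z-y)\,dz.$$

Let $J_j(u)=J(\theta_j,u,b(u))$ for $u<\theta_j$ and $J_j(u)=0$ otherwise, and let $S_j=\int J_j\,dG_n$.

At $x=b(\theta_j)+r$ and $x=b(\theta_j)+2r$ we have $U(\theta_j,x)=0$, and eventually $|U_n(\theta_j,x)|\le3m$. Taking the difference between these two points in (9) and (10) gives

$$S_j=\int_{(0,\theta_j)}\big[J(\theta_j,u,b(u))-J(\theta_j,u,\hat b_n(u))\big]\,d\hat F_n(u)+O(m/r).\tag{25}$$

Note that $m/r=o(n^{-1/2})$.

Consider first $u<a$. There $\partial_yJ$ is Lipschitz in $t\in[(a+T)/2,T]$, uniformly in $u$, $y$ and $n$. By (15) and (23), the error at a knot $t_k\le T$ that is not early is at most $C\log n/\sqrt k$. There are $O(\log^5n)$ early knots, and their errors are bounded. Hence this part of (25) varies with $j$ by at most

$$C\sqrt r\int_0^a|\hat b_n-b|\,d\hat F_n\le C\sqrt r\,\frac{\log n}{\sqrt n}=o(n^{-1/2}).$$

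Next write $s=t-u$ and $\bar s=s\vee r^2$, and suppose $|y-b(u)|\le r/2$. The argument $\zeta=b(t)+z-y$ satisfies $|\zeta|\le3r+Ls$. For large $n$ it also satisfies $\zeta\ge r/4$ when $s\le r^2$. Consequently

$$|p_s^{(i)}(\zeta)|\le C(s\vee\zeta^2)^{-(i+1)/2}\le C\bar s^{-(i+1)/2},\qquad i=0,1,2.\tag{26}$$

Using (26) for $s\le r^2$ and $|p_s'(\zeta)|\le|\zeta|s^{-3/2}$ otherwise, we get

$$|\partial_yJ|\le w(s):=C\big(r\bar s^{-3/2}+\bar s^{-1/2}\big).$$

The function $w$ is nonincreasing, with $\int_0^Tw\le C$ and $w(0)\le Cr^{-2}$. Applying (15) to its level sets gives $\int_0^tw(t-u)\,d\hat F_n(u)\le C$. Eventually $\Delta_n\le r/2$ by Sect. 4, so the part $u\ge a$ of (25) is at most $C\Delta_n$ in absolute value. Thus eventually

$$\max_jS_j-S_0\le C\Delta_n+o(n^{-1/2}).\tag{27}$$

It remains to bound the left side from below. With $s=\theta_j-u$, (26) and $\partial_sp_s=p_s''/2$ give $J_j\le C\bar s^{-1/2}$ and $|J_j'|\le C\bar s^{-3/2}$ almost everywhere. So $J_j$ has total variation at most $C/r$. Under the coupling above, put $\Gamma_j=\int J_j\,d(\beta\circ F)$. Integration by parts gives

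$$\max_j|\sqrt nS_j-\Gamma_j|\le\frac{C\log n}{r\sqrt n}=o(1)$$

with probability tending to one.

The $\Gamma_j$ are centred, jointly Gaussian, and have the covariances of the variables $J_j(\tau)$. We have $\int J_j\,dF\le C$ and $\operatorname{Var}\Gamma_j\le C\log n$. For $r^2\le s\le r$ we have $J_j\ge cs^{-1/2}$, whereas $J_i$ vanishes on this range if $\theta_i<\theta_j$. Therefore

$$E(\Gamma_i-\Gamma_j)^2\ge c\int_{r^2}^r\frac{ds}s-C\ge c\log n.$$

There are at least $n^{1/8}$ indices, so $E\max_j\Gamma_j\ge c\log n$. Both $\max_j\Gamma_j$ and $\Gamma_0$ have variance $O(\log n)$. By Chebyshev's inequality, $\max_j\Gamma_j-\Gamma_0\ge c\log n$ with probability tending to one. Together with (27), this proves the proposition and completes the proof of Theorem 2. $\square$

**Remark and Conclusion** The qualitative claim of Gür and Pötzelberger (2020), uniform strong consistency on $[0,T]$, is true once the diagonal term is kept. It holds for all locally Lipschitz boundaries with $b(0)>0$. The rate in (3) fails for two separate reasons. The first observations cause errors of order $\log\log n/\log n$ infinitely often. Away from the origin, the uniform error still exceeds $\epsilon_n$ by a factor of order $\sqrt{\log n}$. Theorem 2 therefore gives slower rates than (3), and its proof is longer than the published argument, but neither rate can be improved for this estimator at any such boundary.

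## References

Anulova SV (1980) On Markov stopping times with a given distribution for a Wiener process. Theory Probab Appl 25:362–366

Bensoussan A, Lions JL (1982) Applications of variational inequalities in stochastic control. North-Holland, Amsterdam

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Caffarelli LA (1977) The regularity of free boundaries in higher dimensions. Acta Math 139:155–184

Chen X, Cheng L, Chadam J, Saunders D (2011) Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. Ann Appl Probab 21:1663–1693

Cheng L, Chen X, Chadam J, Saunders D (2006) Analysis of an inverse first passage problem from risk management. SIAM J Math Anal 38:845–873

Downes AN, Borovkov K (2008) First passage densities and boundary crossing probabilities for diffusion processes. Methodol Comput Appl Probab 10:621–644

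Ekström E, Janson S (2016) The inverse first-passage problem and optimal stopping. Ann Appl Probab 26:3154–3177

Gür S, Pötzelberger K (2020) On the empirical estimator of the boundary in inverse first-exit problems. Comput Stat, published online 6 May 2020

Karlin S (1968) Total positivity. Stanford University Press, Stanford

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. Z Wahrscheinlichkeitstheorie Verw Geb 32:111–131

Peskir G (2002) On integral equations arising in the first-passage problem for Brownian motion. J Integral Equ Appl 14:397–423

Zucca C, Sacerdote L (2009) On the inverse first-passage-time problem for a Wiener process. Ann Appl Probab 19:1319–1346
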